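# CONDITIONAL *U*-STATISTICS VIA THE LOCAL SAMPLE

Claude

*Autonomous unpublished manuscript*

We give a short proof of Stute's central limit theorem for conditional $U$-statistics of any degree, under his assumptions: a bounded, compactly supported smoothing kernel, bandwidths with $a_n\to0$ and $na_n\to\infty$, and local conditions on the design density and the conditional moments. The proof conditions on which observations fall into the smoothing window. One elementary inequality then replaces the variance formula, the bivariate limit theorem and the delta method.

*AMS subject classifications.* 60F05, 62G08, 62G20.
*Key words and phrases.* Conditional $U$-statistics, local sample, projection, central limit theorem.

**1. Introduction.** This note contains a simpler proof of the main result of Stute (1991), the asymptotic normality of conditional $U$-statistics (his Theorem 1).

Let $Z=(X,Y)$ be a random vector with $X$ real, and let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of it. Write $\mathbf Z=(Z_1,\dots,Z_k)$, and similarly $\mathbf X$ and $\mathbf Y$. Given a function $h$ with $\mathbb Eh^2(\mathbf Y)<\infty$, Stute estimates

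$$m(\mathbf x)=\mathbb E[h(\mathbf Y)\mid \mathbf X=\mathbf x],\qquad \mathbf x=(x_1,\dots,x_k),$$

by

$$u_n(\mathbf x)=\frac{\sum_\beta h(Y_{\beta_1},\dots,Y_{\beta_k})\prod_{j=1}^kK_j(X_{\beta_j})}{\sum_\beta\prod_{j=1}^kK_j(X_{\beta_j})},\qquad K_j(t)=K\Big(\frac{x_j-t}{a_n}\Big).$$

The sums run over ordered $k$-tuples $\beta$ of distinct indices from $\{1,\dots,n\}$, $K$ is a smoothing kernel and $a_n>0$ is a bandwidth. If the denominator vanishes, $u_n(\mathbf x)$ may be given any value. We allow $h$ to be asymmetric, $K$ to change sign and the $x_j$ to coincide.

Stute treats numerator and denominator as $U$-statistics of all $n$ observations. Their normalized kernels have second moments which may grow like $a_n^{-k}$. To control the error of the Hájek projection, he therefore uses the exact variance formula for asymmetric $U$-statistics, and bounds the integral belonging to each pattern of overlap between two index tuples by the appropriate power of $a_n$. He then obtains joint normality of numerator and denominator by the Cramér–Wold device, and applies the delta method. Derumigny and Fermanian (2018) extend this approach to the conditional Kendall's tau at several points. Limit distributions of conditional $U$-statistics are also the subject of Prakasa Rao and Sen (1995), which I have not been able to consult.

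Our starting point is that $u_n(\mathbf x)$ involves only those observations whose covariate lies in a small window around $x_1,\dots,x_k$. Given their indices, these observations are i.i.d., and under their common law the normalized weights are *bounded*. The second moments no longer grow, so there is no need to distinguish between patterns of overlap: the Cauchy–Schwarz inequality suffices (Lemma 2.1). Moreover, once $h$ is centered, the denominator only has to converge in probability, and this follows from the same lemma.

The individual tools are old. Projection and the counting of overlapping tuples are due to Hoeffding (1948). Like Stute, we use Lyapunov's theorem for the linear term and express its moments through tuples sharing one observation. Centering the numerator of a ratio is routine for the Nadaraya–Watson estimator. Passing to the conditional law on a shrinking set is familiar from local empirical processes; see Einmahl and Mason (1997). For fixed conditioning sets, Derumigny, Fermanian and Min (2020) note that the empirical conditional Kendall's tau is the ordinary one of a subsample. What is offered here is the use of this reduction to prove Stute's theorem in full.

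Section 2 contains the proof. Section 3 gives two examples, one on the method and one on the hypotheses. The two standard facts we need are recorded in the Appendix. Stute's consistency theorems, which have different hypotheses, are not considered.

**2. Asymptotic normality.** Fix $\mathbf x$. Let $\mathbf Z'$ be a copy of $\mathbf Z$ whose $l$th entry is the $j$th entry of $\mathbf Z$, the $2k-1$ observations involved being independent. Set

$$m_{jl}(\mathbf s,\mathbf t)=\mathbb E[h(\mathbf Y)h(\mathbf Y')\mid\mathbf X=\mathbf s,\ \mathbf X'=\mathbf t],\qquad s_j=t_l.$$

Likewise, for three copies which share their $j$th entry and are otherwise independent, set

$$m_{jjj}(\mathbf s,\mathbf t,\mathbf v)=\mathbb E\big[\,|h(\mathbf Y)h(\mathbf Y')h(\mathbf Y'')|\ \big|\ \mathbf X=\mathbf s,\ \mathbf X'=\mathbf t,\ \mathbf X''=\mathbf v\big],\qquad s_j=t_j=v_j.$$

The assumptions are as follows.

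(i) $a_n\to0$ and $na_n\to\infty$.

(ii) $K$ is bounded, vanishes outside some interval $[-c,c]$, and $\int K(u)\,du=1$.

(iii) $m_{jl}$ is continuous at $(\mathbf x,\mathbf x)$ whenever $x_j=x_l$.

(iv) $X$ has a density $f$ which is continuous and positive at each $x_j$.

(v) $m$ is continuous at $\mathbf x$.

(vi) Each $m_{jjj}$ is bounded near $(\mathbf x,\mathbf x,\mathbf x)$.

(vii) $\mathbb E[h^2(\mathbf Y)\mid\mathbf X=\mathbf s]$ is bounded for $\mathbf s$ near $\mathbf x$.

These are Stute's conditions, except that his (vi) and (vii) also ask for bounds on further mixed moments. He writes $m_{jl}(\mathbf x)$ for $m_{jl}(\mathbf x,\mathbf x)$; see Example 3.2 for the meaning of (iii).

We begin with an inequality in which smoothing plays no part.

LEMMA 2.1. *Let $Z_1,\dots,Z_N$, $N\ge k$, be i.i.d. with any law, let $r(\mathbf Z)$ be square-integrable, and let $U(r)$ be the average of $r(Z_\beta)=r(Z_{\beta_1},\dots,Z_{\beta_k})$ over all ordered $k$-tuples of distinct indices. Let $d\in\{1,2\}$, and suppose that $\mathbb E[r(\mathbf Z)\mid Z_j,\ j\in J]=0$ for every $J\subset\{1,\dots,k\}$ with $|J|<d$. Then*

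$$\mathbb EU(r)^2\le(k^2/N)^d\,\mathbb Er^2(\mathbf Z).$$

PROOF. Since $U(r)$ is invariant under permutations of the sample, $\mathbb EU(r)^2=\mathbb E[r(\mathbf Z)U(r)]$. This is the average over $\beta$ of $\mathbb E[r(\mathbf Z)r(Z_\beta)]$. If fewer than $d$ entries of $\beta$ lie in $\{1,\dots,k\}$, conditioning on $Z_\beta$ shows that the term vanishes. The other $\beta$ form a proportion at most $\binom kd(k/N)^d$ of all tuples, and each of their terms is at most $\mathbb Er^2(\mathbf Z)$ by Cauchy–Schwarz. □

From now on we assume (i)–(vii) and take $n$ large. Dependence on $n$ is mostly suppressed, and $C$ denotes constants independent of $n$. Define the window and its probability by

$$W=\bigcup_{j=1}^k[x_j-ca_n,\ x_j+ca_n],\qquad p=\mathbb P(X\in W).$$

Let $Q$ be the law of $Z$ given $X\in W$, and write $\mathbb E_Q$ for expectation when the observations are i.i.d. with law $Q$. Passing to $Q$ does not change the law of $Y$ given $X$. Hence it does not change the conditional moments in our assumptions.

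Introduce the weights

$$w_j(t)=\frac{p\,K_j(t)}{\mathbb EK_j(X)},\qquad w(\mathbf s)=\prod_{j=1}^kw_j(s_j).$$

By (ii) and (iv), $p/a_n$ has a finite positive limit, $\mathbb EK_j(X)\sim a_nf(x_j)$ and $\mathbb EK_j^2(X)\sim a_nf(x_j)\int K^2$. Since $K_j$ vanishes outside $W$, it follows that

$$|w_j|\le C,\qquad\mathbb E_Qw_j(X)=1,\qquad\frac{a_n}p\,\mathbb E_Qw_j^2(X)\to\frac{\int K^2(u)\,du}{f(x_j)}.\tag{2.1}$$

Also, $w(\mathbf s)\ne0$ forces $|s_j-x_j|\le ca_n$ for all $j$, so the local assumptions apply wherever the weights are nonzero.

Stute's centering constant, which he also denotes by $\mathbb EU_n(h,\mathbf x)$, is

$$\theta_n=\frac{\mathbb E\big[h(\mathbf Y)\prod_jK_j(X_j)\big]}{\prod_j\mathbb EK_j(X)}=\mathbb E_Q[h(\mathbf Y)w(\mathbf X)],\tag{2.2}$$

and his limit variance is

$$\rho^2=\sum_{j=1}^k\sum_{l=1}^k1_{\{x_j=x_l\}}\big[m_{jl}(\mathbf x,\mathbf x)-m^2(\mathbf x)\big]\frac{\int K^2(u)\,du}{f(x_j)}.\tag{2.3}$$

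We work with the centered kernel and its projections under $Q$:

$$g(\mathbf Z)=[h(\mathbf Y)-\theta_n]\,w(\mathbf X),\qquad g_j(z)=\mathbb E_Q[g(\mathbf Z)\mid Z_j=z],\qquad G=\sum_{j=1}^kg_j.$$

We put $g_j(x,y)=0$ for $x\notin W$. By (2.1) and (2.2), $g$, $g_j$ and $G$ have mean zero under $Q$.

LEMMA 2.2. *Under* (i)–(vii),

$$\mathbb E_Qg^2\le C,\qquad\mathbb E_Q|G|^3\le C,\qquad\frac{a_n}p\,\mathbb E_QG^2\to\rho^2.$$

PROOF. We omit arguments, and use primes for evaluation at the copies $\mathbf Z'$, $\mathbf Z''$. By (2.1) and (v),

$$\theta_n-m(\mathbf x)=\mathbb E_Q\big[(m(\mathbf X)-m(\mathbf x))\,w\big]\to0.$$

So $\theta_n$ and $w$ are bounded, and (vii) gives the first assertion.

For the second, note that $|g_j(Z_j)|\le\mathbb E_Q[\,|hw|\mid Z_j]+C$. Three copies sharing their $j$th entry are independent given that entry. Therefore, by (vi),

$$\mathbb E_Q\Big[\big(\mathbb E_Q[\,|hw|\mid Z_j]\big)^3\Big]=\mathbb E_Q\big[\,|ww'w''|\,m_{jjj}(\mathbf X,\mathbf X',\mathbf X'')\big]\le C.$$

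For the third, take $\mathbf Z'$ as in the definition of $m_{jl}$. Conditioning $gg'$ on the shared observation, or alternatively on all the covariates, we get

$$\mathbb E_Q[g_jg_l]=\mathbb E_Q[gg']=\mathbb E_Q\Big[ww'\big\{m_{jl}(\mathbf X,\mathbf X')-\theta_nm(\mathbf X)-\theta_nm(\mathbf X')+\theta_n^2\big\}\Big].$$

If $x_j\ne x_l$, then $w_jw_l\equiv0$ for large $n$, and the expectation vanishes. If $x_j=x_l$, then by (iii) and (v) the expression in braces tends to $m_{jl}(\mathbf x,\mathbf x)-m^2(\mathbf x)$, uniformly on $\{ww'\ne0\}$. In this case $ww'$ is bounded and has mean $\mathbb E_Qw_j^2$, so that

$$\mathbb E_Q[g_jg_l]=\big[m_{jl}(\mathbf x,\mathbf x)-m^2(\mathbf x)\big]\,\mathbb E_Qw_j^2+o(1).$$

Multiply by the bounded factor $a_n/p$, use (2.1), and sum over $j$ and $l$. □

THEOREM 1 [Stute (1991)]. *Assume $\mathbb Eh^2(\mathbf Y)<\infty$ and* (i)–(vii). *With $\theta_n$ and $\rho^2$ as in* (2.2) *and* (2.3),

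$$(na_n)^{1/2}\,[u_n(\mathbf x)-\theta_n]\to\mathcal N(0,\rho^2)\quad\textit{in distribution}.$$

PROOF. Let $I=\{i\le n:X_i\in W\}$ and $N=|I|$. Since $N$ is binomial with mean $np\to\infty$, we have $N/(np)\to1$ in probability. In particular, we may disregard the event $\{N<k\}$. Given $I$, the local sample $(Z_i)_{i\in I}$ is i.i.d. with law $Q$; see (A1). Let $U(\cdot)$ denote the average over ordered $k$-tuples of distinct elements of $I$. No other tuples contribute to $u_n(\mathbf x)$, so

$$u_n(\mathbf x)-\theta_n=U(g)/U(w)\qquad\text{whenever }U(w)\ne0.$$

Put $r(\mathbf Z)=g(\mathbf Z)-\sum_jg_j(Z_j)$. Each $i\in I$ occupies a given position in a proportion $1/N$ of the tuples, and $G(Z_i)=0$ for $i\notin I$. Hence

$$NU(g)=\sum_{i=1}^nG(Z_i)+NU(r).$$

With $b_n=(na_n)^{1/2}/(np)$, which tends to zero by (i), this gives

$$(na_n)^{1/2}[u_n(\mathbf x)-\theta_n]=\frac{np}{NU(w)}\Big[\sum_{i=1}^nb_nG(Z_i)+b_nNU(r)\Big].\tag{2.4}$$

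Under $Q$, the kernel $w-1$ is bounded and has mean zero. The kernel $r$ satisfies $\mathbb E_Q[r\mid Z_j]=0$ for every $j$, and $\mathbb E_Qr^2\le(k+1)^2\,\mathbb E_Qg^2\le C$. Apply Lemma 2.1 to the local sample, with $d=1$ and $d=2$ respectively:

$$\mathbb E\big[(U(w)-1)^2\mid I\big]\le C/N,\qquad\mathbb E\big[(NU(r))^2\mid I\big]\le C.$$

Thus, in probability, $U(w)\to1$, the factor in front of the bracket in (2.4) tends to $1$, and $b_nNU(r)\to0$.

The remaining sum in (2.4) has $n$ terms which are, unconditionally, i.i.d. As $G$ vanishes outside the window, their moments are $p$ times those under $Q$. In particular they are centered. Since $npb_n^2=a_n/p$, Lemma 2.2 yields

$$n\,\mathbb E[b_nG(Z)]^2=\frac{a_n}p\,\mathbb E_QG^2\to\rho^2,\qquad n\,\mathbb E|b_nG(Z)|^3=b_n\frac{a_n}p\,\mathbb E_Q|G|^3\to0.$$

By Lyapunov's theorem (A2), the sum converges in distribution to $\mathcal N(0,\rho^2)$. By Slutsky's lemma, so does (2.4). □

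The passage to the local sample is what makes Lemma 2.1 sufficient. On the full sample, where the second moment of the kernel is only $O(a_n^{-k})$, the same inequality would dispose of the remainder only if $na_n^{k-1}\to\infty$.

**3. Examples.**

EXAMPLE 3.1. Let $K=1_{[-1/2,1/2]}$, $c=\tfrac12$ and $x_1=\dots=x_k$. Then $w_j=1_W$, and $u_n(\mathbf x)=U(h)$ is exactly Hoeffding's statistic computed from the responses in the window. A general $K$ satisfying (ii), or distinct $x_j$, merely inserts the bounded factor $w$.

EXAMPLE 3.2. Although Stute displays $m_{jl}$ with the single argument $\mathbf x$, the integral in his relation (2.1) extends over all $2k-1$ covariates. The continuity he uses is therefore that of (iii). The theorem would be false if one required only continuity of $\mathbf s\mapsto m_{jl}(\mathbf s,\mathbf s)$.

To see this, take $k=2$, $h(y_1,y_2)=y_1y_2$, $\mathbf x=(1,0)$, $K=1_{[-1/2,1/2]}$ and any bandwidths satisfying (i). Let $X$ be uniform on $[-2,2]$. Let $Y$ be an independent symmetric random sign if $X>\frac12$, and let $Y=\operatorname{sgn}X$ otherwise, where $\operatorname{sgn}0=1$. For arguments near $\mathbf x$,

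$$m=0,\qquad m_{22}=0,\qquad m_{11}(\mathbf s,\mathbf t)=\operatorname{sgn}s_2\,\operatorname{sgn}t_2.$$

So $m_{11}(\mathbf s,\mathbf s)=1$ is constant, all assumptions other than (iii) hold, and (2.3) gives $\rho^2=4$. For large $n$, however, $\theta_n=0$, and $u_n(\mathbf x)$ is the product of the mean responses in two disjoint intervals. Each factor is an average of independent symmetric signs, and so is $O_P((na_n)^{-1/2})$. Hence $(na_n)^{1/2}[u_n(\mathbf x)-\theta_n]\to0$ in probability.

## APPENDIX

The description of the local sample follows from independence. For $I_0\subset\{1,\dots,n\}$ and Borel sets $B_i$,

$$\mathbb P(I=I_0,\ Z_i\in B_i\text{ for }i\in I_0)=(1-p)^{n-|I_0|}\prod_{i\in I_0}pQ(B_i)=\mathbb P(I=I_0)\prod_{i\in I_0}Q(B_i).\tag{A1}$$

Lyapunov's theorem is used in the following form. If, for each $n$, the variables $\xi_{n1},\dots,\xi_{nn}$ are independent and centered, then

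$$\sum_i\mathbb E\xi_{ni}^2\to\rho^2<\infty\ \text{ and }\ \sum_i\mathbb E|\xi_{ni}|^3\to0\quad\text{imply}\quad\sum_i\xi_{ni}\to\mathcal N(0,\rho^2)\tag{A2}$$

in distribution. For $\rho^2>0$, see Billingsley (1995), Theorem 27.3. For $\rho^2=0$, the limit is the point mass at zero, and the claim follows from Chebyshev's inequality.
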